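# THE SIMULATION COST OF NON-IDENTIFIABILITY: A SHARP THRESHOLD FOR ELIGIBILITY SETS OF ANALYTIC SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An eligibility set collects the input parameters whose output distribution is close to real output data. We determine how many simulation runs it takes to compute the whole set. We consider black-box simulators with a scalar output whose distribution function is analytic in the parameter on a known complex domain. This includes any system logic driven by a fixed number of exponential variates with unknown means. Let $r$ be the dimension, and $V$ a suitable volume, of the possibly singular set of parameters that reproduce the true output law. For $r\ge1$, a two-stage procedure that knows neither quantity computes the eligibility set to tolerance $\varepsilon$ with at most
$$(1+o(1))\,2rV\varepsilon^{-2}\log^r(1/\varepsilon)\log\log(1/\varepsilon)$$
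expected runs, provided the eligibility radius and the data error are $o(\sqrt\varepsilon)$. If the output law is continuous and the truth is eligible by a margin much larger than $\varepsilon$, this is a sharp local minimax threshold: with any fixed fraction fewer runs, the worst-case success probability of every sequential procedure tends to zero. With $N$ real observations from a non-degenerate law, the local minimax cost of calibration at resolution $N^{-1/2}$, by any method, has order $N$ if $r=0$ and $N(\log N)^r\log\log N$ otherwise.

## 1 INTRODUCTION

The inputs of a stochastic simulation model often have to be calibrated from observations of its outputs. Several input parameters may then explain the observations equally well, however many are collected. Bai and Lam (2020) proposed to report all of them. Their *eligibility set* contains every parameter whose output distribution lies within a Kolmogorov–Smirnov (KS) radius of the data, and it is a confidence region whether or not the model is identifiable.

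This set is defined through distributions that can only be simulated. Bai and Lam test finitely many representative parameters, using more runs for each than the number $N$ of real observations. Their guarantees concern these representatives, and cover the truth only if it is one of them. In dimension $d$, a grid at the statistical resolution $N^{-1/2}$ would take at least order $N^{1+d/2}$ runs. This leaves open what it costs to obtain the entire set, and how much of that cost is caused by non-identifiability.

We answer both questions for simulators whose output distribution depends analytically on the parameter. This property can be checked from the input models alone, without looking at the system logic. The cost is governed by the *identified set*, which consists of the parameters that match the true output law exactly. Write $r$ for its dimension and $V$ for its volume, defined in Section 3. For $r\geq1$, the critical number of runs at KS tolerance $\varepsilon$ is
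$$T^*=2rV\,\varepsilon^{-2}\,\log^r(1/\varepsilon)\,\log\log(1/\varepsilon).\tag{1}$$
When the radius and the data error are $o(\sqrt\varepsilon)$, one procedure attains (1) without knowing $r$ or $V$ (Theorems 5 and 7). Suppose also that the output law is continuous and that the truth is eligible by a margin much larger than $\varepsilon$. Then every procedure limited to $(1-\gamma)T^*$ runs fails on some nearby simulator with probability tending to one (Theorem 10). For non-degenerate outputs, the same order is necessary for any calibration method with the corresponding type I and type II guarantees, whether or not it uses the KS statistic (Theorem 11).

Thus, for an identifiable model, the whole continuum of parameters costs the same order as a single representative. Each dimension of non-identifiability multiplies the cost by one logarithm. We need no rank or margin condition on the input-output map, and the identified set may have crossings, cusps or components of different dimensions.

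Several lines of work are related. Bai et al. (2021) extend eligibility sets to multivariate outputs, again testing one parameter at a time, and name the computation of the full set as a limitation. Goeva et al. (2019) bound functionals of a nonparametric input. Chernozhukov et al. (2007) cover identified sets when the criterion can be evaluated, and Tomaselli et al. (2025) smooth simulated $p$-values across parameters. For analytic functions in Gaussian noise, Golubev et al. (1996) find the exact sup-norm risk. Regression of that kind over the whole parameter space already suggests a cost of $N(\log N)^d\log\log N$. Our contribution is to replace the parameter space by the unknown identified set, with an exact constant and a converse against sequential sampling.

The closest algorithmic literature concerns level-set estimation (Gotovos et al. 2013; Bachoc et al. 2021; Croci et al. 2025). Mason et al. (2022) characterize its cost for linear models on finite candidate sets by an optimal design value, and give upper bounds for kernel models. Zheng et al. (2026) obtain minimax rates for near-optimal regions under Matérn smoothness and a covering condition. Both characterizations hold up to logarithmic factors, whereas here the entire effect of non-identifiability lies in those factors. Zhao (2026) obtains an exact constant for a different task, certified Lipschitz optimization, by first letting the error probability vanish.

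We also borrow several ideas. Screening before refining is standard in history matching (Vernon et al. 2010). Our design criterion descends from Kiefer and Wolfowitz (1960), and Mason et al. (2022) apply such a criterion to the surviving candidates. The count of degrees of freedom is that of Landau (1967). Our converse combines the change of measure of Lai and Robbins (1985) with a counting argument of the kind used for noisy bits (Feige et al. 1994).

Section 2 sets up the problem, and Section 3 explains the quantities in (1). Section 4 gives the procedure. Sections 5 and 6 prove the guarantees and the lower bounds. Section 7 treats two queueing examples, and Section 8 concludes.

## 2 PROBLEM SETTING AND NOTATIONS

A *simulator* is a family $P=(P^\theta)_{\theta\in\mathbb R^d}$ of laws on $\mathbb R$, with distribution functions $F^\theta$. The true parameter $\theta_0$ lies in a compact box $\Theta$ with nonempty interior. We write $F^0=F^{\theta_0}$, and $F_N$ for the empirical distribution function of $N$ i.i.d. real observations from $P^{\theta_0}$.

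A *run* at $\vartheta\in\mathbb R^d$ returns a fresh draw from $P^\vartheta$ and nothing else. A *procedure* chooses each location using the real data, earlier runs and its own randomization. It stops after $T$ runs and returns $\hat\Theta\subset\Theta$.

Let $\|\cdot\|$ be the supremum norm over $x\in\mathbb R$. For a distribution function $G$ and a radius $\eta\ge0$, put
$$\tilde\Theta(\eta)=\{\theta\in\Theta:\|F^\theta-G\|\le\eta\}.$$
The eligibility set of Bai and Lam has $G=F_N$ and $\eta=q_{1-\alpha}/\sqrt N$, where $q_{1-\alpha}$ is the Kolmogorov quantile. A procedure *succeeds* at tolerance $\varepsilon$ if
$$\tilde\Theta(\eta)\subset\hat\Theta\subset\tilde\Theta(\eta+\varepsilon).\tag{2}$$
The first inclusion preserves coverage, and the second limits conservativeness. Under (2), the worst-case bounds over $\hat\Theta$ for any performance measure lie between the ideal bounds at radii $\eta$ and $\eta+\varepsilon$. Probabilities of success are computed with $G$ held fixed.

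Without some regularity, runs say nothing about parameters that were not visited. Fix a bounded open convex set $K=-K\subset\mathbb R^d$ containing $0$. For $M\ge1$, let $\mathcal A(M)$ be the class of simulators for which each map $\theta\mapsto F^\theta(x)$ extends holomorphically to $\mathbb R^d+\mathrm iK$ and
$$|F^{\theta+\mathrm iy}(x)|\le M(1-s)^{-M}\qquad(\theta\in\mathbb R^d,\ x\in\mathbb R,\ y\in sK,\ 0\le s<1).\tag{3}$$
Our procedure uses $K$ but not $M$.

Call a simulator *gamma-driven* if its output is $g(e^{\theta_{i_1}}Z_1,\dots,e^{\theta_{i_k}}Z_k,U)$. Here $g$ is any measurable function, the $Z_l$ are independent gamma variates with fixed shapes, and $U$ is independent randomness that does not depend on $\theta$. Markovian queueing networks run for a fixed number of events, and parametrized by their log mean times, have this form.

**Proposition 1** (a) A gamma-driven simulator belongs to some $\mathcal A(M)$ with $K=(-\pi/2,\pi/2)^d$.

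(b) Let the output be any measurable function of inputs from an exponential family. Suppose the natural parameter is analytic near a compact box and takes values in the interior of the natural parameter space. Parametrize the interior of the box by affine functions of $\tanh\theta_1,\dots,\tanh\theta_d$. Then the simulator belongs to $\mathcal A(M)$ for some $K$ and $M$ that depend only on the input family.

*Proof.* In both cases $F^\theta(x)$ is the integral of the input density over a fixed set. It suffices to bound the $L^1$ norm of the holomorphic extension of that density.

In (a), a variate of shape $a$ and log scale $t$ has density $e^{-at}z^{a-1}\exp(-e^{-t}z)/\Gamma(a)$. At $t+\mathrm iy$ its $L^1$ norm is $(\cos y)^{-a}$, and $\cos(s\pi/2)\ge1-s$.

In (b), the norm is $\mathcal Z(\operatorname{Re}\zeta)/|\mathcal Z(\zeta)|$, where $\mathcal Z$ is the normalizing constant and $\zeta$ is the natural parameter. This is bounded on a complex neighborhood of the box, and $\tanh$ maps a thin strip into a small neighborhood of $[-1,1]$. □

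Throughout, $\ell=\log(1/\varepsilon)$, and limits are taken as $\varepsilon\to0$ with $d$ fixed. Constants $c,C>0$ do not depend on $\varepsilon$. We write
$$\hat k(\xi)=\int k(z)e^{-\mathrm i\xi\cdot z}dz,\qquad k_L(z)=L^dk(Lz),\qquad w(z)=(1+|z|)^{-d-1}.$$

## 3 COST OF NON-IDENTIFIABILITY: BASIC CONCEPTS

Fix $P\in\mathcal A(M)$ and $\theta_0\in\Theta$. The identified set is
$$I=\{\theta\in\Theta:F^\theta=F^0\}.$$
We first collect the classical facts that we need about it. Let $\mathcal H^r$ denote Hausdorff measure.

**Lemma 2** The set $I$ is compact and semianalytic. Let $r$ be its dimension.

(a) We have $0<\mathcal H^r(I)<\infty$. The set $I^\circ$ of points near which $I$ is an $r$-dimensional analytic submanifold is open in $I$, and $\mathcal H^r(I\setminus I^\circ)=0$.

(b) There are $c,C$ such that $\operatorname{dist}(\theta,I)\le C\|F^\theta-F^0\|^c$ on $\Theta$.

(c) Let $W\subset I$ be compact. As $L\to\infty$, at most $(C_d\mathcal H^r(W)+o(1))L^r$ cubes of the grid $L^{-1}\mathbb Z^d$ lie within distance $1/L$ of $W$.

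*Proof.* Enumerate the rationals as $x_1,x_2,\dots$ and put $\Phi(\theta)=\sum_l2^{-l}(F^\theta(x_l)-F^0(x_l))^2$. By (3), $\Phi$ is analytic. Moreover $I=\Theta\cap\{\Phi=0\}$ and $\Phi(\theta)\le\|F^\theta-F^0\|^2$.

We use three results from Bierstone and Milman (1988). The singular part of a semianalytic set has smaller dimension than the set. A compact semianalytic set of dimension $r$ is an analytic image of a compact analytic $r$-manifold (their Theorem 0.1). Finally, $\operatorname{dist}(\theta,I)\le C\Phi(\theta)^c$ on $\Theta$ (the Łojasiewicz inequality, their Theorem 6.4). These give (a) and (b).

If $r=0$, then $I$ is finite and (c) is clear. Otherwise the second result shows that $W$ is a Lipschitz image of a bounded subset of $\mathbb R^r$. A closed set of this kind has $r$-dimensional Minkowski content $\mathcal H^r(W)$ (Federer 1969, Theorem 3.2.39). Comparing the volume of the cubes with that of the $(1+\sqrt d)/L$-neighborhood of $W$ gives (c). □

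Put $|\xi|_K=\sup_{y\in K}\xi\cdot y$ and $B=\{\xi:|\xi|_K\le1\}$. For $r\ge1$ and $v\in I^\circ$, let $E_v$ be the tangent space at $v$, and let $\pi_v$ be the orthogonal projection onto it. Define
$$\rho(v)=(2\pi)^{-r}\operatorname{vol}_r(\pi_vB),\qquad \nu(dv)=\rho(v)\,\mathcal H^r(dv),\qquad V=\nu(I^\circ).$$
Up to normalization, $V$ is the volume of Holmes and Thompson (1979) for the norm with unit ball $K$. If $K$ is a Euclidean ball, then $V$ is a multiple of $\mathcal H^r(I)$.

Formula (1) has a simple heuristic reading. Up to an error of about $\varepsilon$, a function satisfying (3) has frequencies in $\ell B$. Along $I$ it therefore has about $D=V\ell^r$ degrees of freedom. Each must be resolved to within $\varepsilon/2$, from observations of variance $1/4$, with error probability about $1/D$. This takes $2\varepsilon^{-2}\log D$ runs apiece, and $2\varepsilon^{-2}D\log D\sim T^*$.

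A procedure could have the answer for one simulator built in, so optimality has to be judged over a neighborhood. We use the shrinking neighborhood
$$\mathcal N_\varepsilon=\Big\{\bar P\in\mathcal A(2M^2):\ \sup_\theta\|\bar F^\theta-F^\theta\|\le\sqrt\varepsilon\Big\}.$$
When $\bar P$ is being run, success refers to its own eligibility sets. The quantities $I$, $r$ and $V$ always refer to $P$.

## 4 TWO-STAGE ELIGIBILITY SET: CONSTRUCTION PROCEDURE

The main step is to estimate $F^\theta$ simultaneously for all $\theta$ in a nonempty set $S\subset\Theta$. In this section and the next, $L=\ell+\sqrt\ell$. The *cells* of $S$ are the half-open cubes $Q$ of the grid $L^{-1}\mathbb Z^d$ that meet $S$. Let $J$ be their number and $c_Q$ their centers, and put
$$\lambda_Q(u)=w_L(u-c_Q),\qquad \lambda_S=\sum_Q\lambda_Q,\qquad A=A_0+(\log J)^{1/8}.$$
The constant $A_0\geq 1$ is fixed below. A *design* for $S$ consists of an integrable function $\lambda$ and one smooth real kernel $k^Q$ for each cell, such that

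- **(D1)** $\hat k^Q=1$ on $B$, and $|\partial^\beta k^Q|\le Aw$ for all $\beta\in\{0,1\}^d$;
- **(D2)** $\lambda\ge\lambda_S/A$;
- **(D3)** $\int k^Q_L(\theta-u)^2/\lambda(u)\,du\le1$ for all $\theta\in S\cap Q$.

Its *cost* is $\Lambda=\int\lambda$. Let $\Lambda(S)$ be the infimum of the costs. Finding a design requires no simulation.

Fix a real Schwartz function $k^0$ with $\hat k^0=1$ on $B$. We have $w_L(u-\theta)\le C\lambda_Q(u)$ for $\theta\in Q$. Hence we can choose $A_0$, depending only on $K$, so that $k^0$ satisfies (D1), and satisfies (D3) on $Q$ whenever $\lambda\ge A_0\lambda_Q$. The explicit design $\lambda=A_0\lambda_S$ then shows that
$$\Lambda(S)\le CJ.\tag{4}$$
This design already gives the optimal order. Optimization is needed only for the constant.

Given an accuracy $\Delta$ and an error probability $\delta'$, the routine $\mathrm{Estimate}(S,\Delta,\delta')$ picks a design with cost $\Lambda\le\Lambda(S)+1$. It sets
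$$t=\log(J/\delta'),\qquad n=\Big\lceil(1+1/\ell)^2\,\Lambda\,\Delta^{-2}\big(\sqrt{t/2}+C_0A^2\big)^2\Big\rceil,\tag{5}$$
where $C_0$ depends only on $d$ and is fixed in Lemma 4. It draws $\vartheta_1,\dots,\vartheta_n$ independently from the density $\lambda/\Lambda$ and makes one run $Y_i$ at each. For $\theta\in Q$ it returns
$$\hat F^\theta(x)=\frac12+\frac\Lambda n\sum_{i=1}^n\frac{k^Q_L(\theta-\vartheta_i)}{\lambda(\vartheta_i)}\Big(\mathbf 1\{Y_i\le x\}-\frac12\Big).\tag{6}$$

**Algorithm 1** Computing the eligibility set in two stages.

**Require:** The target $G$, the radius $\eta$, the tolerance $\varepsilon$, an error probability $\delta\in[2\varepsilon,1)$, and the sets $\Theta$ and $K$.

**Ensure:** A set $\hat\Theta$.

1. Compute $\hat F_1=\mathrm{Estimate}(\Theta,\sqrt\varepsilon,\varepsilon)$.
2. Let $S_0=\{\theta\in\Theta:\|\hat F_1^\theta-G\|\le\eta+\sqrt\varepsilon\}$. If it is empty, return it.
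3. Let $S$ be the part of $\Theta$ covered by those cubes of the grid $\varepsilon\mathbb Z^d$ that meet $S_0$.
4. Compute $\hat F_2=\mathrm{Estimate}(S,\varepsilon/2,\delta/2)$ from fresh runs.
5. **return** $\hat\Theta=\{\theta\in S:\|\hat F_2^\theta-G\|\le\eta+\varepsilon/2\}$.

Step 3 leaves finitely many possible sets $S$, so the choice of design is measurable.

## 5 THEORETICAL GUARANTEES

We first prove correctness, beginning with the bias of (6).

**Lemma 3** Let $f(\theta)=F^\theta(x)$ satisfy (3), and let $k\in L^1$ have $\hat k=1$ on $B$. Then, for $L\ge1$,
$$\sup_\theta|f-k_L*f|\le C(K,M)\,(1+\|k\|_1)\,L^{M+d}e^{-L}.$$

*Proof.* Choose $\chi$ such that $\hat\chi$ is smooth, is supported in $[-1,1]^d$, and satisfies $\sum_{j\in\mathbb Z^d}\hat\chi(\xi-j)=1$. Put $\chi_j(u)=e^{\mathrm ij\cdot u}\chi(u)$ and $f_j=\chi_j*f$. The function $\chi$ is entire and decays rapidly on $\mathbb R^d+\mathrm iy$, uniformly in $y\in K$. Shifting the contour gives
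$$f_j(\theta)=\int\chi_j(u+\mathrm iy)f(\theta-u-\mathrm iy)\,du.$$
Optimizing over $y\in sK$ yields $|f_j|\le C(1-s)^{-M}e^{-s|j|_K}$. With $s=|j|_K/(1+|j|_K)$, this becomes
$$|f_j|\le C(1+|j|_K)^Me^{-|j|_K}.$$
So $\sum_jf_j$ converges uniformly. Its sum is $f$, because the two have the same distributional Fourier transform.

If $|j|_K\le L-C$, then $\hat\chi_j$ is supported in $LB$, and so $k_L*f_j=f_j$. Each other term contributes at most $(1+\|k\|_1)\sup|f_j|$. Summing these terms proves the claim. □

**Lemma 4** There are $C_0=C_0(d)$ and $\varepsilon_0=\varepsilon_0(K,\Theta,M)$ with the following property. For $\varepsilon\le\varepsilon_0$, any simulator in $\mathcal A(M)$, any nonempty $S\subset\Theta$, $\Delta\in[\varepsilon/2,\sqrt\varepsilon]$ and $\delta'\in(0,1)$,
$$\mathbb P\Big(\sup_{\theta\in S}\|\hat F^\theta-F^\theta\|\le\Delta\Big)\ge1-\delta'.$$

*Proof.* Since $\int k^Q=1$, the mean of (6) is $k^Q_L*f$. By Lemma 3, the bias is at most $CAL^{M+d}\varepsilon e^{-\sqrt\ell}$. This is $o(\Delta/\ell)$, because $J\le CL^d$.

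Fix a cell $Q$, and let $Z$ be the supremum of $|\hat F^\theta(x)-\mathbb E\hat F^\theta(x)|$ over $\theta\in S\cap Q$ and $x\in\mathbb R$. Every smooth function $h$ satisfies
$$\sup_Q|h|\le\sum_{\beta\in\{0,1\}^d}L^{d-|\beta|}\int_Q|\partial^\beta h|,\tag{7}$$
as follows by iterating the one-dimensional inequality. Applying $L^{-|\beta|}\partial_\theta^\beta$ to the average in (6) gives an average of the same form with weights
$$g(\vartheta_i)=\Lambda\,(\partial^\beta k^Q)_L(\theta-\vartheta_i)/\lambda(\vartheta_i).$$
By (D1) and (D2), $|g|\le CA^2\Lambda$ and $\mathbb Eg^2\le CA^3\Lambda$.

Symmetrize with random signs and order the $Y_i$. The supremum over $x$ is then controlled by a maximum of partial sums, and Doob's inequality bounds its expectation by $C(\mathbb Eg^2/n)^{1/2}$. With (7), we obtain $\mathbb EZ\le CA^2\sqrt{\Lambda/n}$.

The inequality of Bousquet (2002) applies to a supremum $Z$ of centered i.i.d. averages whose summands are bounded by $b_0$ and have variance at most $\sigma^2$. It implies that, with probability at least $1-e^{-t}$,
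$$Z\le2\mathbb EZ+\sigma\sqrt{2t/n}+2b_0t/n.$$
Here $b_0=CA^2\Lambda$. Since $(\mathbf 1\{Y\le x\}-1/2)^2=1/4$, condition (D3) allows $\sigma^2=\Lambda/4$. Thus, for a suitable $C_0$,
$$Z\le\sqrt{\Lambda/n}\,\big(\sqrt{t/2}+C_0A^2\big)+C_0A^2\Lambda t/n\le\Delta-\frac{\Delta}{\ell+1}+2C_0A^2\Delta^2.$$
The last term is also $o(\Delta/\ell)$. A union bound over the $J$ cells completes the proof. □

**Theorem 5** For $\varepsilon\le\varepsilon_0(K,\Theta,M)$, every simulator in $\mathcal A(M)$, and all $G$ and $\eta$, Algorithm 1 achieves (2) with probability at least $1-\delta$.

*Proof.* By Lemma 4, both estimates have their stated accuracy with probability at least $1-\varepsilon-\delta/2\geq 1-\delta$. Accuracy of the first gives $\tilde\Theta(\eta)\subset S$. Accuracy of the second then gives (2), by the triangle inequality. □

We turn to the cost. The next lemma shows that a design for any set close to $I$ need only pay for the volume of $I$, even when $I$ is singular.

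**Lemma 6** Let $r\ge1$ and $\tau=o(1/L)$. Then $\Lambda(S)\le(V+o(1))L^r$, uniformly over sets $S$ all of whose points are within distance $\tau$ of $I$.

*Proof.* If $J\le\sqrt L$, the claim follows from (4). We may therefore assume $J>\sqrt L$, so that $A\to\infty$ uniformly.

Fix $\gamma\in(0,1)$. Choose a compact neighborhood $W$ of $I\setminus I^\circ$ in $I$ with $\mathcal H^r(W)\le\gamma$. The closure $I'$ of $I\setminus W$ is a compact subset of $I^\circ$. Call a cell *rough* if it is within distance $\tau$ of $W$. By Lemma 2(c), $J\le CL^r$, and there are at most $(C\gamma+o(1))L^r$ rough cells. Here $C$ does not depend on $\gamma$.

*A kernel for the normal directions.* There is a real radial Schwartz function $\kappa$ on $\mathbb R^{d-r}$ with $\|\kappa\|_1\le1+\gamma$ and $\hat\kappa=1$ on the ball of radius $\max_{\xi\in B}|\xi|$. To construct it, take any such function $\kappa_1$ without the norm constraint, and let $h$ be a centered isotropic Gaussian density. Then $\kappa=h+\kappa_1-\kappa_1*h$ has the required transform, and $\|\kappa_1-\kappa_1*h\|_1\to0$ as the variance of $h$ shrinks. If $r=d$, take $\kappa=1$.

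*The sampling intensity.* For $v\in I^\circ$, write $z=z'+z''$ with $z'\in E_v$ and $z''\perp E_v$. Put
$$g_v(z)=(2\pi)^{-r/2}e^{-|z'|^2/2}\,|\kappa(z'')|,$$
which is jointly continuous in $(v,z)$. Define
$$\lambda(u)=(1+\gamma)^3L^{r+d}\int_{I^\circ}g_v(L(u-v))\,\nu(dv)+\gamma\lambda_S(u)+A_0\sum_{Q\text{ rough}}\lambda_Q(u).$$
Its cost is at most $((1+\gamma)^4V+C\gamma+o(1))L^r$, and (D2) holds for small $\varepsilon$. On rough cells we use the kernel $k^0$. Since $\gamma$ is arbitrary, it remains to show that, for small $\varepsilon$, every other cell admits a kernel satisfying (D1) and (D3).

*The other cells.* Suppose this fails along a sequence $\varepsilon\to0$, for sets $S_\varepsilon$ and cells $Q_\varepsilon$ that are not rough. Along a subsequence, $Q_\varepsilon$ converges to a point $v\in I'$. By Plancherel's theorem, there is a real Schwartz function $k'$ on $E_v$ with
$$\hat k'=1\text{ on }\pi_vB,\qquad\|k'\|_2^2\le(1+\gamma)\rho(v).$$
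The fixed kernel $k(z)=k'(z')\kappa(z'')$ has $\hat k=1$ on $B$. It eventually satisfies (D1), since $A\to\infty$. It must therefore violate (D3) at some $\theta_\varepsilon\in S_\varepsilon\cap Q_\varepsilon$, that is,
$$\int\frac{k(z)^2}{L^{-d}\lambda(\theta_\varepsilon-z/L)}\,dz>1.\tag{8}$$

Now $\theta_\varepsilon\to v$ and $\operatorname{dist}(\theta_\varepsilon,I)=o(1/L)$. Near $v$, the set $I$ is a smooth graph over $E_v$. Hence $L(I-\theta_\varepsilon)$ converges to $E_v$ in $C^1$ on bounded sets. Fatou's lemma gives, for each $z$,
$$\liminf L^{-d}\lambda(\theta_\varepsilon-z/L)\ge(1+\gamma)^3\rho(v)\int_{E_v}g_v(-z-y)\,dy=(1+\gamma)^3\rho(v)|\kappa(z'')|.$$
Because of the term $\gamma\lambda_S$, the integrand in (8) is dominated by the integrable function $Ck^2/(\gamma w)$. The limit superior of the integral is therefore at most
$$\frac{\|k'\|_2^2\,\|\kappa\|_1}{(1+\gamma)^3\rho(v)}\le\frac1{1+\gamma}.$$
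This contradicts (8). □

**Theorem 7** Let $P\in\mathcal A(M)$, and suppose that $\eta+\|G-F^0\|\le\sqrt\varepsilon$. For fixed $\delta$, the number of runs of Algorithm 1 satisfies
$$T\le(1+o(1))\,T^*\quad\text{if }r\ge1,\qquad\qquad T\le C\varepsilon^{-2}\quad\text{if }r=0.$$
These bounds hold with probability at least $1-\varepsilon$ and in expectation, uniformly over such $G$ and $\eta$ and over all simulators in $\mathcal N_\varepsilon$. For $r\ge1$, they remain true when $\delta\to0$ with $\log(1/\delta)=o(\log\ell)$.

*Proof.* By (4) and (5), the first stage uses $O(\varepsilon^{-1}\ell^{d+1})$ runs. With probability at least $1-\varepsilon$, it has accuracy $\sqrt\varepsilon$. On that event, every $\theta\in S_0$ satisfies $\|F^\theta-F^0\|\le4\sqrt\varepsilon$. By Lemma 2(b), $S$ then lies within distance $C\varepsilon^c=o(1/L)$ of $I$. By Lemma 2(c), $J\le CL^r$.

If $r=0$, then $J$, $A$, $t$ and $\Lambda$ are bounded, so the second stage uses $O(\varepsilon^{-2})$ runs. If $r\ge1$, then $t\le(r+o(1))\log L$ and $A^2=o(\sqrt{\log L})$. Lemma 6 and (5) give
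$$n\le(1+o(1))\cdot VL^r\cdot\frac4{\varepsilon^2}\cdot\frac{r\log L}2=(1+o(1))\,T^*.$$
On the complementary event, $n=O(\varepsilon^{-2}\ell^{d+1})$. This adds $o(\varepsilon^{-2})$ to the expectation. □

## 6 MATCHING LOWER BOUNDS

In this section, $L=\ell-\sqrt\ell$. We first describe how to perturb a simulator. For $x_-\le x_0\le x_+$, put
$$h_1=\mathbf 1_{(x_-,x_0]}-\mathbf 1_{(x_0,x_+]},\qquad h_2=\mathbf 1_{(-\infty,x_0]}.$$
For a real function $a(\theta)=\int e^{\mathrm i\xi\cdot\theta}\mu(d\xi)$, put $[a]=\int e^{|\xi|_K}|\mu|(d\xi)$. This quantity bounds $|a|$ on $\mathbb R^d+\mathrm iK$.

**Lemma 8** Let $P\in\mathcal A(M)$ and $4|b|+[a]\le1/2$. Then
$$\frac{d\bar P^\theta}{dP^\theta}=1+b\,(h_1-\mathbb E_\theta h_1)+a(\theta)\,(h_2-\mathbb E_\theta h_2)\tag{9}$$
defines a simulator $\bar P\in\mathcal A(2M^2)$ with $\|\bar F^\theta-F^\theta\|\le2|b|+|a(\theta)|$. If $P$ is gamma-driven and $K=(-\pi/2,\pi/2)^d$, then $\bar P$ is also gamma-driven.

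*Proof.* The right side of (9) has mean one and differs from one by at most $2|b|+|a(\theta)|\le1/2$. This shows that $\bar P^\theta$ is a law and gives the distance bound.

The difference $\bar F^\theta(x)-F^\theta(x)$ is a combination of terms $F^\theta(x\wedge x')-F^\theta(x)F^\theta(x')$, with $x'\in\{x_-,x_0,x_+\}$. On the complex domain, its coefficients have total modulus at most $1/2$. Hence $|\bar F|\le2M^2(1-s)^{-2M}$ in the setting of (3), and $\bar P\in\mathcal A(2M^2)$.

For the last claim, generate independent exponentials $Z'_1,\dots,Z'_d$ with means $e^{\theta_1},\dots,e^{\theta_d}$, and put
$$\Xi=\operatorname{Re}\int\prod_{l=1}^d\frac{(Z_l')^{\mathrm i\xi_l}}{\Gamma(1+\mathrm i\xi_l)}\,\mu(d\xi).$$
Then $\mathbb E\Xi=a(\theta)$. Also $|\Xi|\le[a]$, because $|\Gamma(1+\mathrm is)|^2=\pi s/\sinh(\pi s)\ge e^{-\pi|s|}$. Generate two independent outputs $Y,Y'$ of $P^\theta$. Return $Y$ with probability
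$$\tfrac12+\tfrac b2\big(h_1(Y)-h_1(Y')\big)+\tfrac\Xi2\big(h_2(Y)-h_2(Y')\big),$$
and return $Y'$ otherwise. The result has density (9). □

Next we place many small bumps along $I$. They are chosen so that no run, on or off $I$, is informative about more than its share of them.

**Lemma 9** Let $r\ge1$ and $\gamma\in(0,1/4)$. For large $L$ there are $m\le CL^d$ points $u_j\in I$, weights $\nu_j\geq0$ and real functions $\varphi_j$ such that

(a) $\varphi_j(u_j)=1$, $[\varphi_j]\le e^L$ and $\sup_\theta\sum_j|\varphi_j(\theta)|\le C$;

(b) $\nu_j\le CL^{-r}$ and $(1-\gamma)V\le\sum_j\nu_j\le V$;

(c) $\sup_{\theta\in\mathbb R^d}\sum_j\nu_j\varphi_j(\theta)^2\le(1+2\gamma)L^{-r}$.

Here $C$ may depend on $\gamma$.

*Proof.* Let $\varrho$ be a smooth even probability density supported in $B$, and put $\varphi(z)=\int e^{\mathrm i\xi\cdot z}\varrho(\xi)\,d\xi$. For an $r$-dimensional subspace $E$, let $\varrho^E$ be the marginal density on $E$. Since $\varrho\ge0$, Plancherel's theorem gives, for all $z\in\mathbb R^d$,
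$$\int_E\varphi(z-y)^2dy\le(2\pi)^r\|\varrho^E\|_2^2=\int_E\varphi(y)^2dy.\tag{10}$$

For each $v\in I^\circ$, we can choose $\varrho$ so that
$$\rho(v)\int_{E_v}\varphi^2<1+\gamma.\tag{11}$$
To do so, take a smooth even density $f$, compactly supported in the interior of $\pi_vB$, with $\operatorname{vol}_r(\pi_vB)\|f\|_2^2<1+\gamma$. Take a smooth even $h\ge0$ that is positive exactly on the interior of $B$. Then $\varrho(\xi)=h(\xi)f(\pi_v\xi)/h^{E_v}(\pi_v\xi)$ has marginal $f$, which gives (11).

By continuity, (11) holds with the same $\varphi$ in a neighborhood of $v$. By inner regularity, there are finitely many disjoint compact sets $I_l\subset I^\circ$, of total $\nu$-mass at least $(1-\gamma)V$, on each of which (11) holds with a single function $\varphi^{(l)}$. We claim that
$$\limsup_{L\to\infty}\ \sup_\theta\ L^r\sum_l\int_{I_l}\varphi^{(l)}(L(\theta-v))^2\,\nu(dv)\le1+\gamma.\tag{12}$$

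A ball of radius $s$ meets $I_l$ in mass at most $Cs^r$. So the points with $|\theta-v|>R/L$ contribute at most $C/R$, uniformly in $\theta$. For fixed $R$ and large $L$, the remaining points belong to a single $I_l$. Take any sequence $\theta_L$ for which such points $v_L$ exist. Along a subsequence, $l$ is constant, $v_L\to v\in I_l$ and $L(\theta_L-v_L)\to z$. The remaining contribution has limit superior at most $\rho(v)\int_{E_v}\varphi^{(l)}(z-y)^2dy$. Applying (10) and (11), and letting $R\to\infty$, proves (12).

Cut each $I_l$ by a grid of side $s_0/L$, where $s_0\in(0,1)$ is fixed. For each nonempty piece, let $u_j$ be one of its points, let $\nu_j$ be its mass, and put $\varphi_j(\theta)=\varphi^{(l)}(L(\theta-u_j))$. Part (b) is immediate. Part (a) follows from the support of $\varrho$ and the rapid decay of $\varphi^{(l)}$. Replacing the integrals in (12) by sums changes the expression by at most $Cs_0$, since $|\nabla(\varphi^{(l)})^2|\le Cw$. A small enough $s_0$ gives (c). □

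**Theorem 10** Let $P\in\mathcal A(M)$, let $r\ge1$, and let $F^0$ be continuous. Suppose that $G=G_\varepsilon$ and $\eta=\eta_\varepsilon$ satisfy
$$\eta=o(\sqrt\varepsilon),\qquad(\eta-\|G-F^0\|)/\varepsilon\to\infty.$$
Then, for every $\gamma_0\in(0,1)$,
$$\sup_{\text{procedures}}\ \inf_{\bar P\in\mathcal N_\varepsilon}\ \mathbb P_{\bar P}\big(\text{(2) holds and }T\le(1-\gamma_0)T^*\big)\longrightarrow0.$$
The procedures may know $P$ and $\theta_0$. If $P$ is gamma-driven and $K=(-\pi/2,\pi/2)^d$, the infimum may be restricted to gamma-driven simulators.

*Proof.* By truncating and padding, we may assume that the procedure makes exactly $n=\lfloor(1-\gamma_0)T^*\rfloor$ runs $(\vartheta_i,Y_i)$. Choose $\gamma\in(0,1/4)$ with $(1-2\gamma)^6/(1+2\gamma)>1-\gamma_0$, and apply Lemma 9.

*Step 1: a random simulator.* Choose $x_-,x_0,x_+$ at which $F^0$ equals $1/2-\gamma$, $1/2$ and $1/2+\gamma$. For $\theta\in I$, the perturbation (9) has distribution function $F^0+bH_1+a(\theta)H_2$, where
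$$H_1=(\gamma-|F^0-\tfrac12|)^+,\qquad H_2=\tfrac12\min(F^0,1-F^0).$$
By the intermediate value theorem, there is $b\in[0,(2\eta+\varepsilon)/\gamma]$ such that
$$\sup_x\,(F^0-G+bH_1)(x)=\eta+\varepsilon/2.\tag{13}$$
Put $a_0=2\varepsilon/(1-2\gamma)^2$. For $\omega\in\{-1,0,1\}^m$, let $P_\omega$ be given by (9) with this $b$ and with
$$a_\omega=a_0\sum_j\omega_j\varphi_j.$$
We have $|a_\omega|\le C\varepsilon$ on $\mathbb R^d$, and $[a_\omega]\le C\ell^de^{-\sqrt\ell}\to0$. By Lemma 8, $P_\omega\in\mathcal N_\varepsilon$ for small $\varepsilon$, and it is gamma-driven in the case stated.

Draw the $\omega_j$ independently, with probability $p=1/\log L$ for each of $\pm1$. Call this prior $\Pi$, and write $\mathbb P$ for the joint law of $\omega$ and the procedure. We show that $\mathbb P(\text{success})\to0$.

*Step 2: success reveals the isolated signs.* Let $y_j=-1$ if $u_j\in\hat\Theta$, and $y_j=1$ otherwise. Call $j$ *isolated* in $\omega$ if $\omega_j\ne0$ and $\sum_{k\ne j}|\omega_k\varphi_k(u_j)|\le\gamma$. In that case,
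$$\omega_ja_\omega(u_j)\ge(1-\gamma)a_0>2\varepsilon/(1-2\gamma).$$
On the window $\{x:|F^0(x)-1/2|\le\gamma\}$ we have $H_2\ge(1-2\gamma)/4$. The supremum in (13) is a supremum over this window, since $H_1=0$ elsewhere.

If $\omega_j=1$, it follows that $\|F_\omega^{u_j}-G\|>\eta+\varepsilon$. If $\omega_j=-1$, it follows that $F_\omega^{u_j}-G\le\eta$ everywhere. In the latter case we also have $F_\omega^{u_j}-G\ge-\|F^0-G\|-C\varepsilon\ge-\eta$. Therefore success under $P_\omega$ implies $y_j=\omega_j$ for every isolated $j$.

*Step 3: likelihood ratios.* Define
$$U_j=\frac{a_0^2}8\sum_{i=1}^n\varphi_j(\vartheta_i)^2,\qquad t_1=(1-2\gamma)\,r\log L,\qquad t_2=(1-\gamma)\,r\log L.$$
Suppose $\omega_j=0$ and $s=\pm1$. Let $Z_{j,s}=\log(d\mathbb P_\omega/d\mathbb P_{\omega+se_j})$, where $e_j$ is the $j$th unit vector. Then $Z_{j,s}=-\sum_i\log(1+s\zeta_i)$, with
$$\zeta_i=\frac{a_0\varphi_j(\vartheta_i)\big(h_2(Y_i)-F^{\vartheta_i}(x_0)\big)}{(dP_\omega^{\vartheta_i}/dP^{\vartheta_i})(Y_i)}.$$
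The denominator is $1+o(1)$ uniformly. Under $\mathbb P_\omega$, given the past and $\vartheta_i$, the variable $\zeta_i$ has mean zero, is $O(\varepsilon)$, and has variance at most $(1+o(1))a_0^2\varphi_j(\vartheta_i)^2/4$.

Keep only the terms for which the running sum defining $U_j$ is at most $t_1$. This choice is made before $Y_i$ is seen. By Taylor expansion, the conditional means of the retained terms total at most $(1+o(1))t_1$, and their conditional variances total at most $3t_1$. Chebyshev's inequality gives, uniformly in $\omega$, $j$ and $s$,
$$\mathbb P_\omega(U_j\le t_1,\ Z_{j,s}>t_2)\le\frac{3t_1}{(t_2-(1+o(1))t_1)^2}\longrightarrow0.\tag{14}$$

*Step 4: success needs information almost everywhere.* Call $j$ *quiet* in $\omega$ if $\sum_k|\omega_k\varphi_k(u_j)|\le\gamma$. This forces $\omega_j=0$. By Markov's inequality, $j$ fails to be quiet with probability at most $Cp\to0$.

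Let $\mathcal E(\omega',j)$ be the event that $j$ is the only isolated index of $\omega'$ with $y_j\ne\omega'_j$. For fixed $\omega'$, these events are disjoint.

Suppose $j$ is quiet in $\omega$, and put $\omega'=\omega+se_j$. Then $j$ is isolated in $\omega'$, and every other isolated index of $\omega'$ is isolated in $\omega$. By Step 2, success under $P_\omega$ together with $y_j=-s$ implies $\mathcal E(\omega',j)$. Changing measure,
$$\mathbb P_\omega(\text{success},\ y_j=-s,\ Z_{j,s}\le t_2)\le e^{t_2}\,\mathbb P_{\omega'}(\mathcal E(\omega',j)).$$
We have $\Pi(\omega)\le\Pi(\omega')/p$, and the map $(\omega,j,s)\mapsto(\omega',j)$ is injective. Summing and using disjointness gives
$$\sum_j\mathbb P\big(j\text{ quiet},\ \text{success},\ Z_{j,-y_j}\le t_2\big)\le e^{t_2}/p.$$
Combining this with (14) and Lemma 9(b),
$$\sum_j\nu_j\,\mathbb P(\text{success},\ U_j\le t_1)\le o(1)+CL^{-\gamma r}\log L\longrightarrow0.\tag{15}$$

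*Step 5: the budget does not supply this information.* Suppose that the indices with $U_j\le t_1$ have total weight at most $\gamma V$. Then Lemma 9(b) and (c) give
$$(1-2\gamma)Vt_1\le\sum_j\nu_jU_j\le\frac{a_0^2}8(1+2\gamma)L^{-r}n.$$
This rearranges to
$$n\ge\frac{(1-2\gamma)^6}{1+2\gamma}\,2rV\varepsilon^{-2}L^r\log L,$$
which is false for small $\varepsilon$ by the choice of $\gamma$. So those indices always have total weight above $\gamma V$. The left side of (15) is therefore at least $\gamma V\,\mathbb P(\text{success})$, and the theorem follows. □

Theorem 10 concerns the KS eligibility set itself. The next result shows that no other confidence region is cheaper in order, even if it is only required to cover one matching parameter at a time.

**Theorem 11** Let $P\in\mathcal A(M)$, suppose that $P^{\theta_0}$ is not a point mass, and let $\alpha\in(0,1/2)$. Consider a procedure that receives any number of real observations from $P^{\theta_0}$. Suppose that, for each $\bar P\in\mathcal N_\varepsilon$:

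(I) each $\theta\in\Theta$ with $\bar F^\theta=F^0$ belongs to $\hat\Theta$ with probability at least $1-\alpha$;

(II) with probability at least $1-\alpha$, all $\theta\in\hat\Theta$ satisfy $\|\bar F^\theta-F^0\|\le\varepsilon$.

Then, for small $\varepsilon$, $\mathbb E_PT\ge c\,\varepsilon^{-2}\ell^r$. If $r\ge1$, then also
$$\sup_{\bar P\in\mathcal N_\varepsilon}\mathbb E_{\bar P}T\ge c\,\varepsilon^{-2}\ell^r\log\ell.$$

*Proof.* Take $\varphi$ as in the first line of the proof of Lemma 9. For a large constant $R$, choose $m\asymp L^r$ points $u_j\in I$ at mutual distance at least $R/L$. The symmetric matrix $\mathsf M=(\varphi(L(u_j-u_k)))$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. The functions
$$\psi_j(\theta)=\sum_k(\mathsf M^{-1})_{jk}\,\varphi(L(\theta-u_k))$$
therefore satisfy $\psi_j(u_k)=\mathbf 1\{j=k\}$, $\sum_j|\psi_j|\le C$ and $[\psi_j]\le2e^L$.

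Choose $x_0$ with $\sigma^2=F^0(x_0)(1-F^0(x_0))>0$. For $\omega\in\{0,1\}^m$, define $P_\omega\in\mathcal N_\varepsilon$ by (9), with $b=0$ and $a=2\varepsilon\sigma^{-2}\sum_j\omega_j\psi_j$. Then $F_\omega^{u_j}=F^0$ if $\omega_j=0$, while $\|F_\omega^{u_j}-F^0\|\ge2\varepsilon$ if $\omega_j=1$.

The densities (9) are at least $1/2$. Hence the Kullback–Leibler divergence between $P^\theta_\omega$ and $P^\theta_{\omega+e_j}$ is at most $C\varepsilon^2\psi_j(\theta)^2$. The real data have the same law for all $\omega$, so the chain rule gives
$$\sum_{j:\,\omega_j=0}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega+e_j})\le C\varepsilon^2\,\mathbb E_\omega T.\tag{16}$$
The event $u_j\in\hat\Theta$ has probability at least $1-\alpha$ under $P_0=P$, and at most $\alpha$ under $P_{e_j}$. So at $\omega=0$ each term in (16) is at least a positive constant. This proves the first claim.

For $\omega_j=0$, let $\mathcal F(\omega,j)$ be the event that $u_j\in\hat\Theta$ and that $u_k\notin\hat\Theta$ whenever $\omega_k=1$. Its probability under $\mathbb P_\omega$ is at least $1-2\alpha$. By data processing,
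$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega+e_j})\ge(1-2\alpha)\log\frac1{\mathbb P_{\omega+e_j}(\mathcal F(\omega,j))}-\log2.$$
For fixed $\omega'$, the events $\mathcal F(\omega'-e_j,j)$ are disjoint. The probability in the denominator therefore averages at most $2/m$ over the $m2^{m-1}$ pairs $(\omega,j)$. By Jensen's inequality, the average divergence is at least $(1-2\alpha)\log(m/2)-\log2$. Averaging (16) over $\omega$ proves the second claim. □

When $r\ge1$, we may add one more point $u_j$ and hold its coordinate at zero. The proof then uses only correctly specified simulators.

The following corollaries express the results in terms of the data size.

**Corollary 12** Let $P\in\mathcal A(M)$. Run Algorithm 1 with $G=F_N$, $\eta=q_{1-\alpha}/\sqrt N$, fixed $\delta$ and $\varepsilon=N^{-1/2+o(1)}$. Then
$$\liminf_{N\to\infty}\mathbb P\Big(I\subset\hat\Theta\subset\{\theta:\|F^\theta-F^0\|\le2\eta+\varepsilon\}\Big)\ge1-\alpha-\delta.$$

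(a) Let $\varepsilon\asymp N^{-1/2}$. With probability tending to one, $T=O(N)$ if $r=0$, and $T=O(N(\log N)^r\log\log N)$ if $r\ge1$. If $P^{\theta_0}$ is not a point mass and $\alpha+\delta<1/2$, these orders are locally minimax among all methods satisfying (I) and (II) at a resolution of order $N^{-1/2}$.

(b) Let $\varepsilon=o(N^{-1/2})$, let $r\ge1$, and let $F^0$ be continuous. For data sets whose total probability tends to $1-\alpha$, the sharp threshold for achieving (2) is
$$T^*\sim2^{1-r}\,rV\,\varepsilon^{-2}(\log N)^r\log\log N.$$

*Proof.* The event $\|F_N-F^0\|\le\eta$ has asymptotic probability at least $1-\alpha$. Together with (2), it implies the displayed inclusions, and this holds for every simulator in $\mathcal N_\varepsilon$ with its own matching set in place of $I$. The condition of Theorem 7 holds with probability tending to one. Part (a) now follows from Theorems 7 and 11. For (b), apply Theorems 5, 7 and 10 to the data sets with $\|F_N-F^0\|\le\eta-\sqrt{\eta\varepsilon}$. □

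**Corollary 13** Let $P^{\theta_0}$ not be a point mass. Suppose that a procedure fixes its number of runs before seeing any simulation output, and satisfies (I) and (II) with $\alpha<1/2$ for all simulators in $\mathcal A(2)$. Then $\mathbb ET\ge c\,\varepsilon^{-2}\ell^d\log\ell$ at every simulator, for small $\varepsilon$.

*Proof.* The constant simulator $P^\theta\equiv P^{\theta_0}$ belongs to $\mathcal A(1)$ and has $r=d$. Apply Theorem 11 to it, and note that $\mathbb ET$ does not depend on the simulator. □

Thus, when $r<d$, the two stages of Algorithm 1 cannot be reduced to one.

## 7 QUEUEING EXAMPLES

First consider an $M/M/1$ queue that starts empty, with mean inter-arrival time $e^{\theta_1}$ and mean service time $e^{\theta_2}$. The output is the fraction of time that the server is busy, from time zero until the $k$th departure. Its law is continuous. For fixed standardized variates, the output is a strictly increasing function of $\theta_2-\theta_1$ alone.

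Take $\Theta=[0,s]^2$ with $\theta_0$ on the diagonal. Then $I$ is the diagonal and $r=1$. By Proposition 1(a), we may take $B=\{|\xi_1|+|\xi_2|\le2/\pi\}$. Its projection on the diagonal has length $2\sqrt2/\pi$, so $V=2s/\pi^2$. An analyst who knows only that the black box is gamma-driven therefore faces the threshold
$$T^*=\frac{4s}{\pi^2}\,\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon).$$

Next consider the example of Bai and Lam (2020), taken as a first-come-first-served queue that starts empty. The inter-arrival times $A_j$ are Gamma$(\lambda,1)$. The service times $S_j$ are Weibull with shape one, that is, exponential with mean $\mu$. The output $X$ is the average sojourn time of the first ten customers.

That paper describes $(\lambda,\mu)$ as non-identifiable, but the pair is in fact identifiable. Indeed,
$$S_1-\sum_{j\le10}A_j\le X\le\sum_{j\le10}S_j,$$
so for $t>0$ we have $\mathbb Ee^{tX}<\infty$ exactly when $t<1/\mu$. The output law therefore determines $\mu$. Given $\mu$, every mean sojourn time is nonincreasing in $\lambda$, and that of the second customer equals $\mu+\mu\,\mathbb Ee^{-A_1/\mu}$, which is strictly decreasing. Hence $\mathbb EX$ determines $\lambda$.

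The band seen in their experiment thus reflects weak identification at a finite data size. On any compact box of positive parameters, Proposition 1(b) applies and $r=0$. The entire eligibility set can then be computed to tolerance of order $N^{-1/2}$ with $O(N)$ runs.

## 8 CONCLUSION

For analytic black-box simulators with scalar output, the local minimax cost of computing an eligibility set is determined by the identified set. Its dimension fixes the power of the logarithm. Under the conditions of Theorem 10, its volume fixes the constant in a sharp threshold. Two stages attain that threshold without prior knowledge of the geometry, and fully sequential sampling cannot improve on it.

The results are asymptotic with $d$ fixed. The lower-order terms vanish slowly and can be large under weak identification, so (1) should not be read as a finite-sample budget. We count simulation runs and make no claim about the arithmetic cost of finding a near-optimal design. The lower bounds concern independent runs that reveal only the output, and they do not cover access to the input variates or to common random numbers.

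## REFERENCES

Bachoc, F., T. Cesari, and S. Gerchinovitz. 2021. "The Sample Complexity of Level Set Approximation". In *Proceedings of AISTATS*. arXiv:2010.13405.

Bai, Y., T. Balch, H. Chen, D. Dervovic, H. Lam, and S. Vyetrenko. 2021. "Calibrating Over-Parametrized Simulation Models: A Framework via Eligibility Set". arXiv:2105.12893.

Bai, Y., and H. Lam. 2020. "Calibrating Input Parameters via Eligibility Sets". In *Proceedings of the 2020 Winter Simulation Conference*. IEEE.

Bierstone, E., and P. D. Milman. 1988. "Semianalytic and Subanalytic Sets". *Publications Mathématiques de l'IHÉS* 67:5–42.

Bousquet, O. 2002. "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes". *Comptes Rendus Mathématique* 334(6):495–500.

Chernozhukov, V., H. Hong, and E. Tamer. 2007. "Estimation and Confidence Regions for Parameter Sets in Econometric Models". *Econometrica* 75(5):1243–1284.

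Croci, M., A.-L. Haji-Ali, and I. C. J. Powell. 2025. "An Adaptive Sampling Algorithm for Level-set Approximation". arXiv:2509.14896.

Federer, H. 1969. *Geometric Measure Theory*. Springer.

Feige, U., P. Raghavan, D. Peleg, and E. Upfal. 1994. "Computing with Noisy Information". *SIAM Journal on Computing* 23(5):1001–1018.

Goeva, A., H. Lam, H. Qian, and B. Zhang. 2019. "Optimization-Based Calibration of Simulation Input Models". *Operations Research* 67(5):1362–1382.

Golubev, Y. K., B. Y. Levit, and A. B. Tsybakov. 1996. "Asymptotically Efficient Estimation of Analytic Functions in Gaussian Noise". *Bernoulli* 2(2):167–181.

Gotovos, A., N. Casati, G. Hitz, and A. Krause. 2013. "Active Learning for Level Set Estimation". In *Proceedings of IJCAI*.

Holmes, R. D., and A. C. Thompson. 1979. "N-Dimensional Area and Content in Minkowski Spaces". *Pacific Journal of Mathematics* 85(1):77–110.

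Kiefer, J., and J. Wolfowitz. 1960. "The Equivalence of Two Extremum Problems". *Canadian Journal of Mathematics* 12:363–366.

Lai, T. L., and H. Robbins. 1985. "Asymptotically Efficient Adaptive Allocation Rules". *Advances in Applied Mathematics* 6(1):4–22.

Landau, H. J. 1967. "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions". *Acta Mathematica* 117:37–52.

Mason, B., R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, and L. Jain. 2022. "Nearly Optimal Algorithms for Level Set Estimation". In *Proceedings of AISTATS*. arXiv:2111.01768.

Tomaselli, L., V. Ventura, and L. Wasserman. 2025. "Robust Simulation Based Inference". arXiv:2508.02404.

Vernon, I., M. Goldstein, and R. G. Bower. 2010. "Galaxy Formation: A Bayesian Uncertainty Analysis". *Bayesian Analysis* 5(4):619–669.

Zhao, R. 2026. "The Instance-Dependent Price of Certified Lipschitz Optimization". arXiv:2612.00986.

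Zheng, Y., H. Wang, W. Wang, and S. H. Ng. 2026. "Simultaneous Near-Optimal Region Identification in Continuous Simulation Optimization: Minimax Complexity and Adaptive Sampling". arXiv:2611.13489.
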